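# A Short Proof of the Hung–Ye Iteration Bound for High-Order Path-Following in Wide Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hung and Ye proved that their $r$-order homogeneous self-dual algorithm for linear programming, with $1\le r\le n$, constant parameters, and any (infeasible) start in a wide neighborhood, needs $O(n^{\frac{r+1}{2r}}L)$ iterations of $O(n^3)$ arithmetic operations each. Here $L$ is the number of bits of precision required or, for an exact solution from rational data, the size of the data and the starting point. Their proof uses two inductions on the order and an estimate of the Catalan numbers. We prove the same theorem without these. A comparison of degrees gives the complementarity gap along the search curve, and one norm inequality gives both positivity and the truncation error. Our step-size bound is at least as large as theirs in the range where theirs was derived.

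**Key words:** Linear programming, high-order interior-point algorithm, wide neighborhood, complexity.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$ define the linear program and its dual

$$
\begin{array}{llll}
(LP) & \text{minimize } c^Tx & \text{subject to} & Ax=b,\ x\ge 0,\\
(LD) & \text{maximize } b^Ty & \text{subject to} & A^Ty+s=c,\ s\ge 0.
\end{array}
$$

We assume that redundant equations have been deleted, so that the rows of $(A\ \ b)$ are linearly independent and $m\le n+1$. Neither problem is assumed feasible. Products and quotients of vectors are componentwise, and $e=(1,\dots,1)^T$.

A path-following algorithm drives the mean $\mu$ of the products $x_is_i$ to zero while keeping them balanced. For a fixed $\beta\in(0,1)$, the small neighborhood requires $\|xs-\mu e\|_2\le(1-\beta)\mu$, and the wide neighborhood requires only $xs\ge\beta\mu e$. The classical first-order iteration bounds are $O(\sqrt nL)$ and $O(nL)$, respectively (see Mizuno et al. [6]).

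One way to narrow this difference is to move along a polynomial curve of degree $r$. Monteiro et al. [7] analyzed such curves with short, preassigned steps. Hung and Ye [3] combined them with a line search in the wide neighborhood and with the homogeneous self-dual model of Ye et al. [13] and Xu et al. [11]. Their main result [3, Theorem 7] is an $O(n^{\frac{r+1}{2r}}L)$ iteration bound from an infeasible start. Related high-order results are due to Jansen et al. [4], Zhao [14], Liu and Potra [5], and Potra [8]. Ai and Zhang [1] obtained $O(\sqrt nL)$ in a wide neighborhood with a different, first-order algorithm.

The proof in [3] treats the $r$ directions one at a time. A first induction establishes their orthogonality. A second, of a kind that goes back to [7], bounds their norms in terms of Catalan numbers. The closed form of those numbers is then used to control each of $r$ remainder terms. As far as we know, later complexity analyses of these curves also estimate the directions order by order.

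In this paper we work with the whole curve at once. The proof rests on two observations.

1. Along the curve, the gap is a known linear factor times a polynomial of degree at most $r$. That polynomial is constant to order $r$, so it is constant. This gives the gap and the orthogonality together (Lemma 1).
2. In the wide neighborhood, a weighted norm on vector polynomials is submultiplicative. Take the radius at which the sum of the relative primal and dual displacements has norm $1$. Their product then has norm at most $1/2$. Its low-order part bounds the radius from below, and its high-order part is the truncation error (Lemma 2).

The norm is the usual one of Cauchy's method of majorants, and the quadratic inequality we use is the counterpart of the equation for the Catalan generating function. The conclusion of Lemma 1 is in [3], and for $r=1$ in [11, 13]. The bound on the first-order right-hand side and the use of orthogonality to bound a product are standard [6]. The passage from a small gap to a strictly complementary solution follows Güler and Ye [2] and Ye [12], and we include it for completeness. Our contribution is the two short arguments above. Beyond elementary linear algebra and polyhedral theory, we quote only Tucker's theorem on skew-symmetric systems.

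Section 2 describes the algorithm and computes the gap. Section 3 proves the main theorem. Section 4 adapts the proof to the second algorithm of [3], and Section 5 contains closing remarks.

## 2 The $r$-Order Homogeneous Self-Dual Algorithm

Put $N=n+1$. Append a homogenizing variable $\tau$ to $x$ and a slack $\kappa$ to $s$, so that from now on $x,s\in\mathbb R^N$. For $p=(y,x,s)$ define $\mu=x^Ts/N$ and the residual

$$
R(p)=Q\begin{pmatrix}y\\x\end{pmatrix}-\begin{pmatrix}0\\s\end{pmatrix},
\qquad
Q=\begin{pmatrix}0&A&-b\\-A^T&0&c\\ b^T&-c^T&0\end{pmatrix}.
$$

The homogeneous linear feasibility problem is

$$
(HLF)\qquad R(p)=0,\quad x\ge0,\quad s\ge0 .
$$

Since $Q$ is skew-symmetric, every $p$ satisfies

$$
x^Ts=-(y,x)^TR(p). \tag{1}
$$

In particular, solutions of (HLF) have $x^Ts=0$. A solution is *strictly complementary* if $x+s>0$. Such a solution yields an optimal pair for (LP) and (LD) if $\tau>0$, and shows that one of them is infeasible if $\kappa>0$.

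The iterates need not have zero residual. They are kept in the wide neighborhood

$$
\mathcal N(\beta)=\{p:\ x>0,\ s>0,\ xs\ge\beta\mu e\}.
$$

**Algorithm 1** (Hung and Ye [3])

Fix $\beta,\gamma\in(0,1)$, an integer $r\ge1$ and $p^0\in\mathcal N(\beta)$, and put $\eta=1-\gamma$. Iteration $k$ proceeds from $p=p^k$ as follows.

1. Compute $d^{(1)}=(d_y^{(1)},d_x^{(1)},d_s^{(1)})$ from
$$
R(d^{(1)})=-\eta R(p),\qquad x\,d_s^{(1)}+s\,d_x^{(1)}=\gamma\mu e-xs .
$$
2. For $j=2,\dots,r$, compute $d^{(j)}$ from
$$
R(d^{(j)})=0,\qquad x\,d_s^{(j)}+s\,d_x^{(j)}=-\sum_{t=1}^{j-1}d_x^{(t)}d_s^{(j-t)} .
$$
3. Let $p(\alpha)=p+\sum_{j=1}^r\alpha^jd^{(j)}$ and $\hat\alpha=\sup\{\alpha\ge0:\ p([0,\alpha])\subset\mathcal N(\beta)\}$. Choose $\alpha_k\ge\hat\alpha/2$ with $p(\alpha_k)\in\mathcal N(\beta)$, and set $p^{k+1}=p(\alpha_k)$. $\square$

Step 3 covers both rules of [3], namely the exact maximal step and its approximation within a factor $0.999$.

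All $r$ linear systems have the same square matrix, and it is nonsingular. Indeed, suppose that $R(d)=0$ and $xd_s+sd_x=0$. By (1), $0=d_x^Td_s=-\sum_i(s_i/x_i)(d_x)_i^2$, so $d_x=d_s=0$. Then $A^Td_y=0$ and $b^Td_y=0$, so $d_y=0$.

Comparing coefficients shows that Steps 1 and 2 say exactly that

$$
R(p(\alpha))=(1-\eta\alpha)R(p), \tag{2}
$$

$$
x(\alpha)s(\alpha)=(1-\alpha)xs+\alpha\gamma\mu e+xs\,E(\alpha), \tag{3}
$$

where $E$ is a vector polynomial divisible by $\alpha^{r+1}$. Write $\mu(\alpha)=x(\alpha)^Ts(\alpha)/N$.

**Lemma 1.** *We have $\mu(\alpha)=(1-\eta\alpha)\mu$, and $(d_x^{(j)})^Td_s^{(j)}=0$ for $j=1,\dots,r$.*

**Proof.** The polynomial $\phi(\alpha)=-(y(\alpha),x(\alpha))^TR(p)$ has degree at most $r$. By (1) and (2), $N\mu(\alpha)=(1-\eta\alpha)\phi(\alpha)$. Summing the components of (3) therefore shows that $\alpha^{r+1}$ divides $(1-\eta\alpha)(\phi(\alpha)-N\mu)$. It must divide the second factor, which is then zero. This proves the first claim.

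Since $\phi$ is constant, $(d_y^{(j)},d_x^{(j)})^TR(p)=0$ for each $j$. As $R(d^{(j)})$ is a multiple of $R(p)$, applying (1) to $d^{(j)}$ proves the second claim. $\square$

Thus the gap $\mu_k$ and the residual of $p^k$ fall at the same rate:

$$
\mu_k=\theta_k\mu_0,\qquad R(p^k)=\theta_kR(p^0),\qquad \theta_k=\prod_{l<k}(1-\eta\alpha_l)\in(0,1]. \tag{4}
$$

## 3 Complexity of Algorithm 1

Fix the current point $p\in\mathcal N(\beta)$. For $z\in\mathbb R^N$, a vector polynomial $f=\sum_jf_j\alpha^j$ and $\rho>0$, define

$$
\|z\|_w^2=\sum_{i=1}^N\frac{x_is_i}{\beta\mu}\,z_i^2,
\qquad
|f|_\rho=\sum_j\|f_j\|_w\,\rho^j .
$$

The neighborhood condition says that every weight is at least $1$. Hence $\|z\|_\infty\le\|z\|_w$, so $\|zz'\|_w\le\|z\|_w\|z'\|_w$, and so

$$
|fg|_\rho\le|f|_\rho\,|g|_\rho . \tag{5}
$$

Also, if $\alpha^\ell$ divides $f$, then

$$
\|f(\alpha)\|_\infty\le(\alpha/\rho)^\ell\,|f|_\rho\qquad\text{for }0\le\alpha\le\rho. \tag{6}
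$$

**Lemma 2.** *Let $\rho_0=\beta/(2\sqrt N)$. For $0\le\alpha<\rho_0$,*

$$
x(\alpha)>0,\qquad s(\alpha)>0,\qquad \|E(\alpha)\|_\infty\le\tfrac12(\alpha/\rho_0)^{r+1}.
$$

**Proof.** Write $x(\alpha)=x(e+u(\alpha))$ and $s(\alpha)=s(e+v(\alpha))$, and put $h=\gamma\mu e/(xs)-e$. Dividing (3) by $xs$ gives

$$
uv=(\alpha h-u-v)+E. \tag{7}
$$

The vector $h$ is nonzero because $\gamma\neq1$, and

$$
\|h\|_w^2=\frac1\beta\sum_i\Big(\frac{\gamma^2\mu}{x_is_i}-2\gamma+\frac{x_is_i}{\mu}\Big)
\le\frac N\beta\Big(\frac{\gamma^2}\beta-2\gamma+1\Big)\le\frac N{\beta^2}. \tag{8}
$$

The last step uses $\gamma^2/\beta-2\gamma+1\le\gamma/\beta+(1-\gamma)\le1/\beta$.

The polynomial $u+v$ has constant term $0$ and linear coefficient $h\ne0$, so we can choose $\rho>0$ with $|u+v|_\rho=1$. By Lemma 1, the coefficients $u_j=d_x^{(j)}/x$ and $v_j=d_s^{(j)}/s$ are orthogonal in the weighted inner product. Therefore $|u-v|_\rho=1$ as well, and $|u|_\rho,|v|_\rho\le1$. From $4uv=(u+v)^2-(u-v)^2$ and (5) we get $|uv|_\rho\le\frac12$.

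On the right of (7), the first summand has degree at most $r$, while $E$ has only terms of higher degree. Their norms therefore add:

$$
|\alpha h-u-v|_\rho+|E|_\rho=|uv|_\rho\le\tfrac12 .
$$

The first term is at least $1-\rho\|h\|_w$, so $\rho\ge1/(2\|h\|_w)\ge\rho_0$. The second term is at most $\frac12$, so (6) gives the bound on $E(\alpha)$. Finally, (6) with $\ell=1$ gives $\|u(\alpha)\|_\infty,\|v(\alpha)\|_\infty<1$, which proves positivity. $\square$

A lower bound on the step size follows by substitution.

**Lemma 3.** *We have $\hat\alpha\ge\alpha_*$, where*

$$
\alpha_*=\rho_0\left(\frac{(1-\beta)\gamma}{\sqrt N}\right)^{1/r}
=\frac{\beta\,\sqrt[r]{(1-\beta)\gamma}}{2\,N^{\frac{r+1}{2r}}}.
$$

**Proof.** Let $0\le\alpha\le\alpha_*$, so that $\alpha<\rho_0<\frac12$. By Lemma 2, $x(\alpha)$ and $s(\alpha)$ are positive, $1-\alpha+E_i(\alpha)\ge0$, and

$$
\beta|E_i(\alpha)|\le\frac{\beta\alpha}{2\rho_0}\Big(\frac{\alpha_*}{\rho_0}\Big)^r=\alpha(1-\beta)\gamma .
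$$

Now (3), the inequality $x_is_i\ge\beta\mu$ and Lemma 1 give

$$
x_i(\alpha)s_i(\alpha)\ge\big(1-\alpha+E_i(\alpha)\big)\beta\mu+\alpha\gamma\mu
\ge\beta(1-\alpha+\alpha\gamma)\mu=\beta\mu(\alpha).\qquad\square
$$

This settles the rate of convergence. To see what the iterates approach, we use the argument of Güler and Ye [2].

Tucker's theorem [10] states that for every real skew-symmetric matrix $K$ there is $z\ge0$ with $Kz\ge0$ and $z+Kz>0$. Apply it to $Q$, with $y$ split as a difference of nonnegative vectors. After scaling, we obtain a point $p^*$ with

$$
R(p^*)=0,\qquad x^*\ge0,\qquad s^*\ge0,\qquad x^*+s^*\ge e. \tag{9}
$$

**Lemma 4.** *Let $p^*$ satisfy (9), and put $B=\{i:x_i^*>0\}$ and $C=\big((s^*)^Tx^0+(x^*)^Ts^0\big)/\mu_0$. Then the iterates are bounded, and*

$$
x_i^k\ge\beta/C,\quad s_i^k\le C\mu_k\quad(i\in B),
\qquad\quad
s_i^k\ge\beta/C,\quad x_i^k\le C\mu_k\quad(i\notin B).
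$$

**Proof.** By (4), the point $p^k-\theta_kp^0-tp^*$ has zero residual for every real $t$. So by (1),

$$
(x^k-\theta_kx^0-tx^*)^T(s^k-\theta_ks^0-ts^*)=0 .
$$

The constant and linear terms in $t$ give

$$
(s^0)^Tx^k+(x^0)^Ts^k=(1+\theta_k)N\mu_0,\qquad (s^*)^Tx^k+(x^*)^Ts^k=C\mu_k .
$$

The first equation bounds $x^k$ and $s^k$. Then (4) bounds $A^Ty^k$ and $b^Ty^k$, and hence $y^k$.

For $i\in B$ we have $s_i^*=0$ and $x_i^*\ge1$. The second equation gives $s_i^k\le C\mu_k$, and so $x_i^k\ge\beta\mu_k/s_i^k\ge\beta/C$. The case $i\notin B$ is symmetric. $\square$

We can now prove the main theorem. In [3], $L$ stands for either a precision or a data length, and we treat both meanings.

**Theorem 5** (Hung and Ye [3, Theorem 7]). *Let $\beta,\gamma\in(0,1)$ and $1\le r\le n$, and start Algorithm 1 at any $p^0\in\mathcal N(\beta)$, feasible or not. The following hold with constants that depend only on $\beta$ and $\gamma$.*

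*(a) For every $L\ge1$, the gap and the residual fall to at most $2^{-L}$ times their initial sizes within $O(n^{\frac{r+1}{2r}}L)$ iterations. The iterates are bounded, and each of their limit points is a strictly complementary solution of (HLF).*

*(b) Suppose that $(A,b,c)$ is rational of binary length at most $L$, and that $\|p^0\|_\infty\le2^L$ and $\mu_0\ge2^{-L}$ (as for $p^0=(0,e,e)$). Then after $O(n^{\frac{r+1}{2r}}L)$ iterations, one orthogonal projection yields an exact strictly complementary solution of (HLF).*

*(c) Each iteration, and the projection, can be carried out in $O(n^3)$ arithmetic operations.*

**Proof.** (a) By (4) and Lemma 3,

$$
\theta_k\le\exp(-k\eta\alpha_*/2),\qquad\text{where}\quad \alpha_*\ge\tfrac12\beta(1-\beta)\gamma\,N^{-\frac{r+1}{2r}}.
$$

This gives the iteration bound. The remaining claims follow from (4) and Lemma 4.

(b) We use Ye's termination procedure [12]. With $B$ as in Lemma 4, let $Mp=0$ denote the system

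$$
R(p)=0,\qquad s_i=0\ \ (i\in B),\qquad x_i=0\ \ (i\notin B).
$$

The nonzero coefficients of this system and of (9) have total binary length $O(L)$. Their nonzero minors therefore lie between $2^{-O(L)}$ and $2^{O(L)}$ in absolute value. A minimal face of the polyhedron (9) is the solution set of some of its constraints taken as equations [9, Chapter 8]. So by Cramer's rule we may choose $p^*$ with $\|p^*\|_\infty\le2^{O(L)}$, and then $C\le2^{O(L)}$.

By (4) and Lemma 4, $\|Mp^k\|_\infty\le2^{O(L)}\theta_k$. Cramer's rule, applied to a maximal nonsingular submatrix of $M$, gives a solution of $Md=Mp^k$ with $\|d\|_2\le2^{O(L)}\theta_k$. This bounds the distance from $p^k$ to $\ker M$.

By (a), after $O(n^{\frac{r+1}{2r}}L)$ iterations both this distance and $C\mu_k$ are less than $\beta/C$. Lemma 4 then shows that $B=\{i:x_i^k>s_i^k\}$, so $M$ can be formed from $p^k$. It also shows that the orthogonal projection of $p^k$ onto $\ker M$ has $x_i>0$ for $i\in B$ and $s_i>0$ for $i\notin B$. This projection is the required solution.

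(c) The common matrix of Steps 1 and 2 has order $O(n)$ and is factored once, in $O(n^3)$ operations. The right-hand sides and the solves cost $O(r^2n+rn^2)=O(n^3)$. The projection in (b) costs $O(n^3)$ by Gaussian elimination.

For Step 3 we use bisection, as in [3]. Maintain an interval $[\alpha_-,\alpha_+]$ with $p(\alpha_-)\in\mathcal N(\beta)$ and $p(\alpha_+)\notin\mathcal N(\beta)$. We can start from $[0,1/\eta]$ because $\mu(1/\eta)=0$. At all times $\alpha_+\ge\hat\alpha\ge\alpha_*$. After $O(\log n)$ halvings, each costing $O(rn)$, the length is at most $\alpha_*/2$. Then $\alpha_-\ge\hat\alpha/2$ is an admissible step. $\square$

The same proof gives [3, Corollary 8].

**Corollary 6.** *For $\gamma=1/(n+1)$, Theorem 5 holds with the iteration bound $O(n^{\frac{r+3}{2r}}L)$ and with constants that depend only on $\beta$.*

**Proof.** Here $\eta\ge\frac12$ and $\alpha_*\ge\frac12\beta(1-\beta)N^{-\frac{r+3}{2r}}$. $\square$

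## 4 Complexity of Algorithm 2

Algorithm 2 of [3] takes $\gamma>1$, uses $R(d^{(1)})=0$ in Step 1, and sets

$$
p^{k+1}=p(\alpha_k)/\lambda_k,\qquad\lambda_k=1+(\gamma-1)\alpha_k .
$$

To allow for $\hat\alpha=\infty$, we accept any $\alpha_k\ge\frac12\min\{\hat\alpha,1\}$ with $p(\alpha_k)\in\mathcal N(\beta)$.

**Theorem 7** (Hung and Ye [3, Theorem 9]). *Theorem 5 holds for Algorithm 2, with any constant $\gamma>1$ in place of $\gamma\in(0,1)$.*

**Proof.** Identity (3) is unchanged, and now $R(p(\alpha))=R(p)$. By (1), $\mu(\alpha)$ has degree at most $r$, so (3) gives $\mu(\alpha)=(1-\alpha+\alpha\gamma)\mu$. Orthogonality follows from (1) and $R(d^{(j)})=0$. Thus Lemma 1 holds, with $\eta=1-\gamma$.

The last bound in (8) becomes $\gamma^2N/\beta^2$. The proofs of Lemmas 2 and 3 then apply with

$$
\rho_0=\frac{\beta}{2\gamma\sqrt N},\qquad\alpha_*=\rho_0\left(\frac{1-\beta}{\sqrt N}\right)^{1/r}.
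$$

Division by $\lambda_k$ preserves $\mathcal N(\beta)$, and the full iteration divides both the gap and the residual by $\lambda_k\ge1+(\gamma-1)\alpha_*/2$. So (4) holds with $\theta_k=\prod_{l<k}\lambda_l^{-1}$, and Lemma 4 and Theorem 5 follow as before. For the line search, take $\alpha_k=1$ if $p(1)\in\mathcal N(\beta)$, and bisect $[0,1]$ otherwise. $\square$

## 5 Conclusion

We close with three remarks on the proof.

- No high-order direction is estimated individually. The step-size analysis uses only skew-symmetry, the polynomial identities (2) and (3), and the inequality $xs\ge\beta\mu e$.

- The two factors of $n^{\frac{r+1}{2r}}$ have separate sources. The factor $\sqrt n$ comes from the radius $\rho_0$, which does not depend on $r$. The factor $n^{1/(2r)}$ is the cost of making the truncation error smaller than the centering term. It is bounded once $r=\Omega(\log n)$, the regime used in [8].

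- The step-size bound for Algorithm 1 in [3] is derived for $\gamma\le\frac12$ and equals $\alpha_*/(2(1-\gamma))$. Lemma 3 is at least as strong in that range, and it holds for all $\gamma\in(0,1)$.

## References

[1] W. Ai and S. Zhang, "An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP," *SIAM Journal on Optimization* 16 (2005) 400–417.

[2] O. Güler and Y. Ye, "Convergence behavior of interior-point algorithms," *Mathematical Programming* 60 (1993) 215–228.

[3] P.-F. Hung and Y. Ye, "An asymptotical $O(\sqrt nL)$-iteration path-following linear programming algorithm that uses wide neighborhoods," *SIAM Journal on Optimization* 6 (1996) 570–586. Our numbering and comparisons refer to the manuscript of March 1994.

[4] B. Jansen, C. Roos, T. Terlaky, and Y. Ye, "Improved complexity using higher-order correctors for primal-dual Dikin affine scaling," *Mathematical Programming* 76 (1997) 117–130.

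[5] X. Liu and F. A. Potra, "Corrector-predictor methods for sufficient linear complementarity problems in a wide neighborhood of the central path," *SIAM Journal on Optimization* 17 (2006) 871–890.

[6] S. Mizuno, M. J. Todd, and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," *Mathematics of Operations Research* 18 (1993) 964–981.

[7] R. D. C. Monteiro, I. Adler, and M. G. C. Resende, "A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension," *Mathematics of Operations Research* 15 (1990) 191–214.

[8] F. A. Potra, "Corrector-predictor methods for monotone linear complementarity problems in a wide neighborhood of the central path," *Mathematical Programming* 111 (2008) 243–272.

[9] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, Chichester, 1986).

[10] A. W. Tucker, "Dual systems of homogeneous linear relations," in: H. W. Kuhn and A. W. Tucker, eds., *Linear Inequalities and Related Systems* (Princeton University Press, Princeton, NJ, 1956) 3–18.

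[11] X. Xu, P.-F. Hung, and Y. Ye, "A simplified homogeneous and self-dual linear programming algorithm and its implementation," *Annals of Operations Research* 62 (1996) 151–171.

[12] Y. Ye, "On the finite convergence of interior-point algorithms for linear programming," *Mathematical Programming* 57 (1992) 325–335.

[13] Y. Ye, M. J. Todd, and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* 19 (1994) 53–67.

[14] G. Zhao, "Interior point algorithms for linear complementarity problems based on large neighborhoods of the central path," *SIAM Journal on Optimization* 8 (1998) 397–413.
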